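# Resampled Laplace Noise without Bad Events

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The web analytics system of Akkus, Chen, Hardt, Francis and Gehrke protects a histogram with Laplace noise that is redrawn whenever it falls below a cutoff. Their theorem gives a noise scale and a cutoff for which this procedure is $(\epsilon,\delta)$-differentially private when each user supplies $A$ answers. This paper gives a shorter proof. We apply the shift inequality of ordinary Laplace noise twice, once counting a rejected sample as a failure and once counting it as a success. The proof needs no set of bad outputs, union bound, multivariate likelihood ratio or composition theorem. Under the original hypotheses, it gives $\delta/(2A)$ in place of $\delta$.

**Categories and Subject Descriptors**

K.6.5 [**Management of Computing and Information Systems**]: Security and Protection; G.3 [**Probability and Statistics**]

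**Keywords**

Differential Privacy, Histograms, Resampling

## 1. INTRODUCTION

A publisher that forwards encrypted answers to a data aggregator can add noise by mixing in answers of its own. However, it cannot create a negative number of answers. Akkus et al. [1] therefore add a public offset $o$ to each Laplace sample, and redraw any sample below $-o$.

Redrawing destroys pure differential privacy, because some outputs become possible for one input and impossible for its neighbor. The proof in [1] singles out a set of bad outputs, integrates the noise density over a strip next to the cutoff, and takes a union bound over buckets. It then bounds a product of density ratios on the remaining outputs, and handles rounding by post-processing.

To avoid this division of the outputs, we work with the sample *before* it is accepted or rejected. That sample is plain Laplace noise, whose privacy inequality has no exceptions.

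Our contribution is a self-contained proof of Theorem 1 of [1] for its whole parameter range. The proof also reduces the additive privacy parameter by a factor of $2A$, at no extra cost.

Section 2 fixes the setting, and Section 3 explains the idea. Section 4 contains the theorem and its complete proof. Section 5 examines the resulting offset, Section 6 compares the proof with earlier ones, and Section 7 concludes.

## 2. GOALS AND ASSUMPTIONS

### 2.1 Mechanism

A histogram query $f$ has $b$ buckets. Each user contributes a vector $u$ of non-negative integers with $\sum_i u_i\le A$, where $A\ge1$ is an integer. For an input $x$, the histogram $f(x)$ is the sum of these vectors. The setting of [1] is the case $\sum_i u_i=A$. We write $\mathrm{Lap}(\lambda)$ for the distribution with density $e^{-|t|/\lambda}/(2\lambda)$.

> **Algorithm 1** ResampledNoise [1]
>
> Given counts $h=f(x)$, a scale $\lambda>0$ and a real offset $o$, do the following independently for each bucket $i$:
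>
> 1. Draw from $\mathrm{Lap}(\lambda)$ until a sample $\tilde X_i\ge -o$ appears.
> 2. Output $O_i=h_i+\lfloor\tilde X_i\rfloor+o$.

### 2.2 Privacy Goal

DEFINITION 1 ([4]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if

$$\Pr[\mathcal A(x)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(x')\in\mathcal O]+\delta$$

whenever $\mathcal O$ is a set of outputs and $x'$ arises from $x$ by replacing one user's vector.

Since we allow the zero vector, this also covers adding or removing a user.

## 3. PROOF OVERVIEW

Suppose that we draw a single Laplace sample and test whether it leads to an output in $\mathcal O$. If the sample is rejected, we are free to choose the verdict. Counting rejection as *failure* gives the true probability of $\mathcal O$, multiplied by the acceptance probability. Counting rejection as *success* gives the same quantity plus a constant.

Changing a count by one amounts to shifting both the sample and the cutoff. Shifting the sample costs the usual factor $e^{1/\lambda}$. Shifting the cutoff costs nothing, provided that we use the first convention for removing an answer and the second for adding one. To replace a user, we add the new answers and then remove the old ones.

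## 4. PROOF DETAILS

### 4.1 Laplace Background

Let $X\sim\mathrm{Lap}(\lambda)$ and $r=e^{1/\lambda}$. A unit shift changes the density of $X$ by a factor of at most $r$. Hence, for every Borel set $E$ and either sign,

$$\Pr[X\in E]\le r\Pr[X\pm1\in E]\quad\text{and}\quad\Pr[X\pm1\in E]\le r\Pr[X\in E].\tag{1}$$

The density is at most $e^{t/\lambda}/(2\lambda)$ everywhere, so for every real $o$,

$$\Pr[X<-o]\le\tfrac12e^{-o/\lambda}.\tag{2}$$

### 4.2 Privacy of Resampled Noise

THEOREM 1. *Let $f$ be a histogram query in which each user contributes non-negative integers with sum at most $A$. Let $\epsilon,\delta>0$, and suppose that $\lambda\ge2A/\epsilon$ and*

$$o\ge\lambda\ln\Big(\big(e^{A/\lambda}-1+\delta/(2A)\big)A/\delta\Big).\tag{3}$$

*Then Algorithm 1 is $(\epsilon,\delta/(2A))$-differentially private, and in particular $(\epsilon,\delta)$-differentially private.*

PROOF. Let $q=\Pr[X\ge-o]$, and let $\kappa=(1-q)/q$ be the odds of rejection. Fix $\mathcal O$, and let $P(h)$ be the probability that counts $h$ produce an output in $\mathcal O$. We claim that if $h^+$ is $h$ with one more answer in some bucket $i$, then

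$$P(h^+)\le rP(h)\qquad\text{and}\qquad P(h)+\kappa\le r\big(P(h^+)+\kappa\big).\tag{4}$$

Both inequalities survive averaging, so we may fix the noise in the other buckets and read $P$ as the conditional probability. Let $T$ be the set of real noise values in bucket $i$ for which Step 2 maps $h$ into $\mathcal O$. Since $\lfloor t\rfloor+1=\lfloor t+1\rfloor$, the value $t$ maps $h^+$ into $\mathcal O$ exactly when $t+1\in T$. The accepted sample is distributed as $X$ given $X\ge-o$, and $q\kappa=\Pr[X<-o]$. Each of the following chains uses one inclusion of events and one application of (1):

$$\begin{aligned}
qP(h^+)&=\Pr[X+1\in T\ \text{ and }\ X\ge-o]\\
&\le\Pr[X+1\in T\ \text{ and }\ X+1\ge-o]\\
&\le r\Pr[X\in T\ \text{ and }\ X\ge-o]=rqP(h),\\[2mm]
q\big(P(h)+\kappa\big)&=\Pr[X\in T\ \text{ or }\ X<-o]\\
&\le r\Pr[X+1\in T\ \text{ or }\ X+1<-o]\\
&\le r\Pr[X+1\in T\ \text{ or }\ X<-o]=rq\big(P(h^+)+\kappa\big).
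\end{aligned}$$

This proves (4).

Now let $x'$ arise from $x$ by replacing $u$ with $u'$. Add the answers of $u'$ one at a time, and then remove those of $u$. Each stage has at most $A$ steps, so (4) gives

$$P(f(x))+\kappa\ \le\ r^A\big(P(f(x)+u')+\kappa\big)\ \le\ r^{2A}P(f(x'))+r^A\kappa.$$

As $r^{2A}\le e^\epsilon$, the algorithm is $\big(\epsilon,(r^A-1)\kappa\big)$-differentially private. Finally, (2) and (3) give

$$\frac1\kappa=\frac1{1-q}-1\ \ge\ 2e^{o/\lambda}-1\ \ge\ \frac{2A(r^A-1)}{\delta},$$

so $(r^A-1)\kappa\le\delta/(2A)$. □

## 5. ANALYSIS

This section is not needed for Theorem 1. It shows that the short proof already yields the best offset in the range used by the system.

### 5.1 Smallest Offset

COROLLARY 1. *In the setting of Section 2, let $\epsilon,\delta>0$ and $\lambda\ge2A/\epsilon$. Algorithm 1 is $(\epsilon,\delta)$-differentially private if*

$$o\ge\lambda\ln\frac{e^{A/\lambda}-1+\delta}{2\delta}.\tag{5}$$

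*If $b\ge2$ and $o$ is an integer with $o\ge A$, then (5) is also necessary.*

PROOF. For sufficiency, apply Theorem 1 with $2A\delta$ in place of $\delta$.

For necessity, let one user put all $A$ answers in bucket 1 under $x$, and in bucket 2 under $x'$. Because $o$ is an integer, the event $O_2<f(x')_2$ is impossible under $x'$. Under $x$, it occurs exactly when $\tilde X_2<A-o$. Since $A-o\le0$, privacy requires

$$\delta\ \ge\ \frac{\frac12e^{(A-o)/\lambda}-\frac12e^{-o/\lambda}}{1-\frac12e^{-o/\lambda}}=\frac{e^{A/\lambda}-1}{2e^{o/\lambda}-1},$$

which rearranges to (5). □

### 5.2 Example Scenario

Take $\epsilon=0.5$, $\delta=2\cdot10^{-8}$ and $\lambda=2A/\epsilon$. With these values, (3) reproduces the offsets in the example scenario of [1]. Table 1 compares them with those given by (5).

**Table 1: Smallest integer offset allowed by each condition.**

| $A$ | Condition (3) | Condition (5) |
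|---|---|---|
| 1 | 66 | 64 |
| 3 | 211 | 190 |
| 10 | 751 | 632 |

## 6. RELATED WORK

The mechanism and its $(\epsilon,\delta)$ guarantee are due to Akkus et al. [1]. We discuss two lines of later analysis, and then the standard ideas that our proof borrows.

The first line shares the method of [1]: it measures the mass near the cutoff and compares densities elsewhere. Geng et al. do this for scalar Laplace noise truncated on both sides [7]. Ghazi et al. treat vectors of truncated discrete Laplace noise, also starting from a bound on the mass near the cutoff [8, Appendix A]. Closest to our setting, Case et al. treat scalar Laplace noise truncated on one side [3, Section 3.1]. For $o\ge A$, our term $(r^A-1)\kappa$ is the single-bucket mass computed in both [1] and [3], so the expression itself is not new. Such a scalar bound can be combined across buckets to recover the guarantee of [1], but that route needs the strip integral, the density comparison and a composition theorem. In our proof, the same term emerges for the whole histogram from iterating (4).

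The second line compares the modified mechanism with the ordinary Laplace mechanism in total variation. Distance $\eta$ gives $(\epsilon,(1+e^\epsilon)\eta)$-differential privacy; see, for example, Bell-Clark et al. [2, Lemma 1]. This argument is short, but it does not reach the offset in (3). Take $A=1$, $\lambda=2/\epsilon$ and equality in (3). A single bucket already has $\eta=1-q$, and the resulting additive term is about $2\delta/\epsilon$ when $\delta\ll\epsilon\ll1$.

Inequality (1) is the privacy property of the Laplace mechanism of Dwork et al. [5]. Chaining one-step inequalities is the usual group privacy argument [6]. Adding a constant to make an approximate privacy inequality multiplicative is also known, and appears, for instance, in Gu et al. [9, Section 5.2]. Separate guarantees for addition and removal are discussed in [10]. The step that we have not seen before is the derivation of (4). It identifies the additive constant as the odds of rejection, which lets both inequalities follow directly from (1).

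## 7. CONCLUSION & FUTURE WORK

We have proved the privacy theorem for resampled Laplace noise from the shift inequality and the tail bound of ordinary Laplace noise. The proof keeps the full parameter range of the original theorem and improves $\delta$ to $\delta/(2A)$.

Like the original theorem, our result concerns the release of one histogram. It does not address the auditing mechanism or the isolation attacks considered in [1]. A natural next question is whether choosing the verdict on rejected samples also simplifies the analysis of mechanisms whose acceptance probability depends on the data.
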